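# Optimal Energy Conservation in Hamiltonian Monte Carlo via Chebyshev Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of Hamiltonian Monte Carlo (HMC) in high dimension is governed by the energy error of its integrator. Blanes, Casas and Sanz-Serna posed the problem of minimizing this error, on Gaussian targets, over splitting integrators with $N$ gradient evaluations per step, and treated $N=2,3,4$ numerically. We determine the optimum for all $N$, up to a factor independent of $N$. If the fastest frequency is $1$ and the average step size is $h\in(0,2)$, the optimum is of order $\tan(\pi h/8)^{4N}$, and positive step sizes attain it. We also give an explicit scheme: the leapfrog method with its time grid placed at the roots of a Chebyshev polynomial. With it, Metropolized HMC started at the mode of a $d$-dimensional Gaussian with condition number $\kappa$ reaches total variation error $\epsilon$ after $O(\sqrt\kappa\log\frac d\epsilon+\log^2\frac d\epsilon)$ gradient evaluations. The previous bound for Metropolized HMC was $\widetilde O(\sqrt\kappa\,d^{1/4}\log\frac1\epsilon)$. For a wide range of $\kappa$, the new bound is optimal among all first-order samplers.

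## 1 Introduction

Hamiltonian Monte Carlo (Duane et al., 1987) samples from a density proportional to $e^{-f}$ by simulating a Hamiltonian flow and accepting the endpoint with a probability determined by the energy error. For the leapfrog integrator, keeping this error bounded in dimension $d$ requires steps of size $d^{-1/4}$, already for product targets (Beskos et al., 2013). Lee et al. (2021) prove that polynomial dependence on $d$ is unavoidable when the step size and number of steps are fixed. For Gaussians, Apers et al. (2024) use random integration times to obtain complexity $\widetilde O(\sqrt\kappa\,d^{1/4}\log\frac1\epsilon)$, which they expect to be tight for the usual leapfrog integrator. Higher-order integrators lower the exponent of $d$ (see Dobson et al., 2026), but splitting methods of order above two need negative steps (Blanes & Casas, 2005). Outside HMC, a polynomial sampler designed for Gaussians needs only $O(\sqrt\kappa\log\frac d\epsilon)$ queries (Chewi et al., 2024).

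Blanes et al. (2014) argued that order of accuracy is the wrong criterion for HMC. They proposed minimizing the worst-case expected energy error on Gaussian targets, and computed integrators with two, three and four stages. Later work maps the three-stage family (Campos & Sanz-Serna, 2017), adds processing (Blanes et al., 2021), and adapts the coefficients to the target (Nagar et al., 2023). To our knowledge, the optimum for a general number of stages has remained unknown. How small can the energy error be for a given number of gradient evaluations, and can forward steps alone remove the factor $d^{1/4}$?

We settle both questions for Gaussian targets. Our starting point is the work of Wang & Wibisono (2023) on ideal HMC, where the flow is exact. They choose successive integration times from the roots of a Chebyshev polynomial. The product of the contraction factors is then controlled, over the whole spectrum, by one extremal polynomial, and the guarantee concerns only the end of the schedule. We apply this idea to the step sizes *inside one trajectory*. The factors become noncommuting $2\times2$ matrices, and the quantity to control is the energy error at the endpoint. A Chebyshev time grid reduces the error polynomial to a single monomial, which yields the sampler (Theorem 1). Making the error polynomial itself nearly a Chebyshev polynomial yields the optimal integrators (Theorem 2).

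The same matrix products describe electrical ladder filters, and Lemmas 2–4 translate classical facts from that subject. Appendix A gives the correspondence and the sources. Our contributions are its use for HMC, the two theorems, and an acceptance bound for non-Gaussian perturbations. The main technical step is to keep a near-extremal integrator stable under repetition (Lemma 7).

## 2 Preliminaries

### 2.1 HMC with a splitting integrator

Let $H(x,v)=f(x)+\frac12\|v\|^2$. A *kick* and a *drift* of size $t$ are the maps
$$\mathsf K_t(x,v)=(x,\,v-t\nabla f(x)),\qquad \mathsf D_t(x,v)=(x+tv,\,v).$$
Throughout, $N\ge1$ and $n=2N+1$. An *$N$-stage schedule* is a vector $g\in\mathbb R^n$ with $g_k=g_{n+1-k}$. It defines the integrator
$$\Psi_g=\mathsf K_{g_n}\circ\mathsf D_{g_{n-1}}\circ\cdots\circ\mathsf D_{g_2}\circ\mathsf K_{g_1},$$
which needs $N$ new gradients. Its *duration* is $T=\frac12\sum_kg_k$. The schedule is *consistent* if the kick sizes and the drift sizes each sum to $T$, and *positive* if all $g_k>0$. One leapfrog step is the schedule $(h/2,h,h/2)$.

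An iteration of Metropolized HMC draws $v\sim\mathcal N(0,I_d)$, computes $(x',v')=\Psi_g(x,v)$, and moves to $x'$ with probability $\min\{1,e^{-\Delta H}\}$, where $\Delta H=H(x',v')-H(x,v)$. The map $\Psi_g$ is reversible and preserves volume. Hence the target $\mu\propto e^{-f}$ is invariant, also when $g$ is drawn independently of the state.

### 2.2 Analysis of the energy error in the quadratic case

Let $f(x)=\frac12(x-x_*)^\top\Lambda(x-x_*)$, with $mI\preceq\Lambda\preceq LI$ and $\kappa=L/m$. Put $y=\Lambda^{1/2}(x-x_*)$. Along an eigenvector with eigenvalue $\omega^2$, a kick and a drift act on $(y,v)$ as
$$\begin{pmatrix}1&0\\-t\omega&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&t\omega\\0&1\end{pmatrix}.$$
Let $M(\omega)$ be the resulting matrix of $\Psi_g$. Parts (i) and (ii) below are standard (cf. Blanes et al., 2014).

**Lemma 1.** *There are real polynomials of degree at most $n$, with $A$ even and $F,G$ odd, such that*
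$$M=\begin{pmatrix}A&F+G\\F-G&A\end{pmatrix},\qquad A^2+G^2=1+F^2 .$$
*Put $P=A+iG$. Then:*

*(i) $P(0)=1$ and $P'(0)=iT$. The schedule is consistent if and only if $F'(0)=0$.*

*(ii) The singular values of $M$ are $\sqrt{1+F^2}\pm|F|$. At stationarity, the mode contributes $2F(\omega)^2$ to $\mathbb E\,\Delta H$.*

*(iii) If the schedule is positive, all zeros of $P$ lie in the open upper half-plane.*

We call $F$ the *error polynomial*. Exchanging kicks and drifts only changes its sign, so our results also cover integrators that begin with a drift.

Suppose $A=\cos\theta\in(-1,1)$. Then $M^j=\cos(j\theta)I+\frac{\sin j\theta}{\sin\theta}(M-AI)$. The expected energy error after $j$ repetitions is therefore $\sin^2(j\theta)\rho(\omega)$, where
$$\rho=\frac{2F^2}{1-A^2}=\frac{2F^2}{G^2-F^2}.\tag{1}$$
Set $\rho=0$ at the isolated points where $M=\pm I$. At all other points with $|A|\ge1$, the powers of $M$ are unbounded, and we set $\rho=\infty$. Thus $\rho\ge2F^2$ always. The problem of Blanes et al. (2014) is
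$$\rho_N(h):=\inf\Big\{\sup_{0<\omega\le1}\rho(\omega):\ g\text{ is a consistent $N$-stage schedule of duration }Nh\Big\}.\tag{2}$$
Here $h$ is the time advanced per gradient evaluation; they take $h=1$. No schedule is stable on this whole interval when $h>2$ (see their paper), so we consider $0<h<2$. For $N$ equal leapfrog steps,
$$(\textbf{Constant step size})\qquad \sup_{0<\omega\le1}\rho(\omega)=\frac{h^4}{32(1-h^2/4)}.\tag{3}$$
Summing over $d$ modes gives the rule $h\asymp d^{-1/4}$.

Let $\varphi(\omega)$ be the continuous argument of $P(\omega)$ on the real line, with $\varphi(0)=0$. We call it the *phase*. It satisfies $\varphi'(0)=T$.

**Lemma 2** (Bode's relation). *Let $Y=\log(1+F^2)$, and let $\zeta$ range over the zeros of $P$ with multiplicity. For real $\omega$,*
$$\varphi'(\omega)=\sum_\zeta\frac{\operatorname{Im}\zeta}{|\omega-\zeta|^2}\le\frac1{2\pi}\int_0^\infty\frac{Y(\omega+u)+Y(\omega-u)-2Y(\omega)}{u^2}\,du,\tag{4}$$
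*with equality for positive schedules.*

**Lemma 3** (Ladder synthesis). *For every real odd polynomial $F$ of degree exactly $n$, some positive $N$-stage schedule has error polynomial $F$ or $-F$.*

Appendix B proves Lemmas 1–3.

### 2.3 Chebyshev polynomials

Write $\Phi_n$ for the Chebyshev polynomial determined by $\Phi_n(\cos\alpha)=\cos n\alpha$. Its roots are
$$r_k=-\cos\alpha_k,\qquad \alpha_k=\frac{(k-\frac12)\pi}{n},\qquad k=1,\dots,n.$$
The same formula gives $r_0=r_1$ and $r_{n+1}=r_n$.

We use the classical inequalities of Chebyshev, Markov and Bernstein. If a real polynomial $F$ of degree at most $n$ satisfies $|F|\le\delta$ on $[-1,1]$, then $|F(t)|\le\delta\Phi_n(t)$ for $t\ge1$, and $|F'|\le n^2\delta$ on $[-1,1]$. A trigonometric polynomial $W$ of degree at most $n$ satisfies $\|W'\|_\infty\le n\|W\|_\infty$ and $|W(\vartheta+iu)|\le e^{n|u|}\|W\|_\infty$.

## 3 Chebyshev step sizes

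Leapfrog can be viewed as placing positions and velocities at alternate points of a time grid, with substep $k$ running from point $k-1$ to point $k+1$. We take the grid to be a multiple of $(r_k)$. Since $r_{k+1}-r_{k-1}=2\sin(\pi/n)\sin\alpha_k$, this gives, for a scale $\eta>0$,

$$\boxed{(\textbf{Chebyshev step sizes})\qquad g_k=\eta\,\sin\frac{(k-\frac12)\pi}{n},\qquad k=1,\dots,n.}\tag{5}$$

This schedule is positive and has duration $T=\eta/(2\sin\frac\pi{2n})\ge\eta n/\pi$.

> **Algorithm 1: HMC with Chebyshev step sizes**
>
> Input: $x_0$, the bound $m$, an odd integer $n$, and a number of iterations $K$.
>
> For $k=1,\dots,K$:
> 1. Draw $\eta\sim\mathrm{Uniform}[0,\,8/(n\sqrt m)]$ and $v\sim\mathcal N(0,I_d)$ independently.
> 2. Compute $(x',v')=\Psi_g(x_{k-1},v)$, with $g$ given by (5).
> 3. Set $x_k=x'$ with probability $\min\{1,e^{-\Delta H}\}$, and $x_k=x_{k-1}$ otherwise.

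The algorithm uses $1+KN$ gradients and leaves $\mu$ invariant for any differentiable potential.

**Theorem 1.** *Let $f$ be quadratic as in Section 2.2, fix any $x_0$, and put $E=d+f(x_0)-\min f$. Suppose $n\ge8\sqrt\kappa$ and $K\delta\le\frac14$, where $\delta=(4\sqrt\kappa/n)^n$. Then the law $\mu_K$ of $x_K$ satisfies*
$$\mathrm{TV}(\mu_K,\mu)\le2E\,(7/8)^{K/2}+10K^2E\,\delta.\tag{6}$$
*For $\epsilon\le\frac13$ and $\ell=\log(E/\epsilon)$, error $\epsilon$ is reached with*
$$O\Big(\sqrt\kappa\,\ell+\frac{\ell^2}{\log(e+\ell/\sqrt\kappa)}\Big)$$
*gradient evaluations.*

No warm start is needed. From the mode, the cost is $O(\sqrt\kappa\log\frac d\epsilon)$ whenever $\sqrt\kappa\ge\log\frac d\epsilon$. Zhou & Suzuki (2026, Theorem 3.1) show that, for $\kappa\ge4$ and $\epsilon\le\frac1{16}$, every first-order sampler for centered Gaussians needs at least $\frac1{256}\min\{d,\sqrt\kappa\log(1+\frac d{\sqrt\kappa\epsilon})\}$ queries. For such $\epsilon$, Algorithm 1 is therefore optimal up to a constant among all such samplers when
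$$\log(d/\epsilon)\le\sqrt\kappa\le d^{0.99}/\log(d/\epsilon).$$

Two lemmas, proved in Appendix C, drive the analysis. The first says that all but one term of the error polynomial cancel.

**Lemma 4.** *The schedule (5) has $F(\omega)=(-1)^{N+1}(\eta\omega/2)^n$.*

For $n=3$, the schedule is ordinary leapfrog. For $n=5$, it is the known scheme with $g_1/T=(3-\sqrt5)/4$ (see van Zon et al., 2008). There is no conflict with the order barrier for positive steps, because the phase need not be accurate. A sampler only needs the phase to be spread out, which is the content of the second lemma.

**Lemma 5.** *Let $n\ge8\sqrt\kappa$ and draw $\eta$ as in Algorithm 1. Then $\mathbb E\,A(\omega)^2\le7/8$ for every $\omega\in[\sqrt m,\sqrt L]$.*

*Proof of Theorem 1.* By Lemmas 1 and 4, the singular values of every matrix $M$ that occurs lie in $[e^{-\delta},e^\delta]$. We compare Algorithm 1 with the chain that uses the same scales and velocities but accepts every proposal.

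Let $H_k$ be the energy of that chain just after its $k$th velocity draw. Then $\mathbb EH_1\le E$ and $\mathbb EH_{k+1}\le e^{2\delta}\mathbb EH_k+d/2$. Thus $\mathbb EH_k\le e^{1/2}KE$ for $k\le K$. The Metropolis test would reject its $k$th proposal with probability at most
$$\mathbb E(\Delta H)_+\le(e^{2\delta}-1)\,\mathbb EH_k\le5KE\delta.$$
So the two chains coincide except with probability $5K^2E\delta$.

Now condition on the scales. In an eigenbasis of $\Lambda$, the coordinates $y_k[j]$ of the chain without rejections are independent, with laws $\mathcal N(a_{k,j}y_0[j],\sigma_{k,j}^2)$. Here $a_{k,j}$ is the product of the first $k$ values of $A(\omega_j)$. The numbers $s_k=a_{k,j}^2+\sigma_{k,j}^2$ satisfy
$$s_0=1,\qquad s_k=A^2s_{k-1}+(F+G)^2 .$$
The quantity $A^2+(F+G)^2$ is a squared row norm of $M$, so it lies in $[e^{-2\delta},e^{2\delta}]$. By induction, $|s_K-1|\le e^{2K\delta}-1\le3K\delta$.

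We use the bound $\mathrm{TV}(\mathcal N(u,\sigma^2),\mathcal N(0,1))\le\frac12|u|+\frac32|\sigma^2-1|$ (Devroye et al., 2018, Theorem 1.3). The conditional distance to $\mu$ is at most
$$\sum_{j=1}^d\Big(\tfrac12|a_{K,j}|\,|y_0[j]|+\tfrac32a_{K,j}^2+\tfrac92K\delta\Big).$$
Lemma 5 gives $\mathbb E\,a_{K,j}^2\le(7/8)^K$, and $\|y_0\|_1\le\frac12(d+\|y_0\|^2)\le E$. Averaging over the scales bounds the distance by $2E(7/8)^{K/2}+5KE\delta$. Adding the rejection probability proves (6).

Finally, take $K=\lceil15\log(4E/\epsilon)\rceil$, and let $n\ge8\sqrt\kappa$ be the least odd integer with $\delta\le\epsilon/(20K^2E)$. This requires only $n\log(n/(4\sqrt\kappa))\ge C\ell$ for an absolute constant $C$. Hence $n=O(\sqrt\kappa+\ell/\log(e+\ell/\sqrt\kappa))$. ∎

**Beyond Gaussian targets.** The cancellation survives non-Gaussian perturbations of fixed rank, which need not be small or aligned with the eigenvectors of $\Lambda$.

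**Proposition 1.** *Let $f(x)=\frac12x^\top\Lambda x+V(x)$ with $mI\preceq\Lambda\preceq LI$. Suppose $V\in C^2$, $\|\nabla V\|\le L_1$, $\|\nabla^2V\|\le L_2$, and $V(x)=V(\Pi x)$ for an orthogonal projector $\Pi$ of rank $r$. Use (5) with duration $T$ and $n\ge\max\{9,\pi T\sqrt L\}$. At stationarity,*
$$\mathbb E|\Delta H|\le C\Big[d\Big(\frac{\pi T\sqrt L}{2n}\Big)^n+\frac1n\Big],$$
*where $C$ depends only on $r,m,L,L_1,L_2,T$.*

The proof is in Appendix E. With these parameters fixed, the acceptance probability tends to one using $O(\log d/\log\log d)$ gradients per trajectory. An example is Bayesian logistic regression with a Gaussian prior and $r$ observations whose covariates have bounded norm. Beskos et al. (2011) obtain dimension-free acceptance for related targets by integrating the Gaussian part exactly. Here the integrator uses only $\nabla f$ and is given neither $\Lambda$ nor $\Pi$.

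## 4 The optimal energy error

We now return to problem (2).

**Theorem 2.** *For every $h\in(0,2)$ there are constants $c_h,C_h>0$ such that, for all $N\ge1$,*
$$c_h\tan\Big(\frac{\pi h}8\Big)^{4N}\le\rho_N(h)\le C_h\tan\Big(\frac{\pi h}8\Big)^{4N}.$$
*The upper bound is achieved by positive schedules. The lower bound already holds for $\max_{[0,1]}2F^2$, for every real schedule of duration $Nh$.*

In contrast with (3), the error decays exponentially in $N$ at every average step size below the stability limit. Negative steps gain at most a constant factor. The theorem rests on the following two lemmas, proved in Appendix D.

**Lemma 6.** *For any schedule, put $q=(\max_{[0,1]}|F|)^{1/n}$. If $q\le1$, then*
$$T\le\frac{4n}\pi\arctan q+\frac qn+nq^{2n}\le4nq .$$

**Lemma 7.** *Let $\mathcal B\subset(0,\infty)$ be a compact interval, and put $\tau(\beta)=\frac4\pi\arctan e^{-\beta}$. There are $C,n_0$, depending only on $\mathcal B$, with the following property. For every $\beta\in\mathcal B$ and odd $n\ge n_0$, there are a positive consistent schedule and a number $\bar\omega>0$ such that*
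$$T\bar\omega\ge\tau(\beta)n-C,\qquad \sup_{0<\omega\le\bar\omega}\rho(\omega)\le Ce^{-2\beta n}.$$

*Proof of Theorem 2.* Put $q_*=\tan(\pi h/8)=e^{-\beta_*}<1$. Constants may depend on $h$.

For the lower bound, it suffices to show $q^{2n}\ge cq_*^{2n}$, and we may assume $q<q_*$. Then $q/n+nq^{2n}$ is bounded. Since $T=(n-1)h/2$, Lemma 6 gives $\arctan q\ge\pi h/8-C/n$, so $q\ge q_*-2C/n$. This proves the claim for large $n$. For the remaining $n$, use $q\ge T/(4n)\ge h/12$.

For the upper bound, apply Lemma 7 with $\mathcal B=[\beta_*/2,\beta_*]$ and $\beta=\beta_*-C_1/n$. We have $\tau(\beta_*)=h/2$ and $\tau'(\beta)=-2/(\pi\cosh\beta)$. A sufficiently large constant $C_1$ therefore ensures $T\bar\omega\ge Nh$ for all large $n$.

Multiply all step sizes by $\lambda=Nh/T\le\bar\omega$. The duration becomes $Nh$, and $M(\omega)$ becomes $M(\lambda\omega)$. Hence $\rho\le Ce^{2C_1}q_*^{2n}$ on $(0,1]$. The finitely many remaining $N$ are covered by (3). ∎

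For a trajectory of fixed duration, we obtain the exact replacement for $d^{1/4}$.

**Corollary 1.** *Fix $T,L>0$. Let $N(d)$ be the least number of stages in a schedule of duration $T$ whose stationary energy error satisfies $\mathbb E\,\Delta H\le1$ for every $d$-dimensional Gaussian with $\Lambda\preceq LI$. Then*
$$N(d)=\Big(\frac14+o(1)\Big)\frac{\log d}{\log\log d},$$
*and the schedule (5) attains this rate.*

*Proof.* The worst-case error is $2d\max_{[0,\sqrt L]}F^2$. By Lemma 6 and rescaling, it is at least $2d\min\{1,(T\sqrt L/(4n))^{2n}\}$. For (5), Lemma 4 bounds it by $2d(\pi T\sqrt L/(2n))^{2n}$. Both bounds cross $1$ when $2n\log n=(1+o(1))\log d$. ∎

**Comparison with published integrators.** At $h=1$, the rate in Theorem 2 is $(\sqrt2-1)^{4N}$, a factor of about $34$ per stage. We have run no experiments, but this can be compared with leapfrog and the approximate values reported by Blanes et al. (2014).

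| Stages $N$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Published $\sup\rho$ | $4\cdot10^{-2}$ | $5\cdot10^{-4}$ | $7\cdot10^{-5}$ | $7\cdot10^{-7}$ |
| $(\sqrt2-1)^{4N}$ | $2.9\cdot10^{-2}$ | $8.7\cdot10^{-4}$ | $2.6\cdot10^{-5}$ | $7.5\cdot10^{-7}$ |

## 5 Discussion and outlook

For Gaussian targets, the $d^{1/4}$ cost of HMC can be removed by changing only the time grid of the leapfrog method. Three questions remain. First, Lemma 7 uses a fixed-point argument, and we identify neither the best constants nor the exact minimizers in (2). Second, when $\sqrt\kappa$ is much smaller than $\log(d/\epsilon)$, Theorem 1 exceeds the cost of the polynomial sampler of Chewi et al. (2024) by up to a logarithmic factor. We do not know whether positive schedules must pay it. Third, Proposition 1 controls acceptance only, and only for perturbations of fixed rank. We claim no improved mixing bound for general log-concave targets.

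## A A connection between filter design and sampling

Put $s=i\omega$ and $\widetilde M=\mathrm{diag}(1,i)^{-1}M\,\mathrm{diag}(1,i)$. Then $\widetilde M=E_n\cdots E_1$, where
$$E_k=\begin{pmatrix}1&0\\g_ks&1\end{pmatrix}\ (k\text{ odd}),\qquad E_k=\begin{pmatrix}1&g_ks\\0&1\end{pmatrix}\ (k\text{ even}).$$
These are the transfer matrices of a shunt capacitor and a series inductor. A positive schedule is thus a lossless ladder between unit resistors. The ladder transmits the fraction $1/(1+F^2)$ of the available power, and its delay at zero frequency is $T$.

Under this correspondence, Lemma 2 is the gain–phase relation of Bode (1945), and Lemma 3 is a case of the synthesis of Darlington (1939). Lemma 4 is the formula of Bennett (1932) for the filter of Butterworth (1930). Lemma 6 follows the method of the Bode–Fano bounds (Fano, 1950).

Related ideas appear in numerical analysis. Druskin & Knizhnerman (1999) use continued fractions to design spatial grids that are highly accurate at the boundary. Blanes et al. (2008, 2015) recover splitting coefficients from polynomial matrices and optimize them numerically for linear equations.

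We will use the recurrence
$$u_0=u_1=1,\qquad u_{k+1}=u_{k-1}+g_ks\,u_k .\tag{7}$$
It gives $\widetilde M(1,1)^\top=(u_n,u_{n+1})^\top$. In the notation of Lemma 1,
$$u_n+u_{n+1}=2P,\qquad u_n-u_{n+1}=2iF.\tag{8}$$

## B Proofs of the lemmas in Section 2

*Proof of Lemma 1.* Conjugation by $\mathrm{diag}(1,-1)$ replaces $\omega$ by $-\omega$ in each factor. So the diagonal entries of $M$ are even and the others are odd. Swapping the diagonal entries of $2\times2$ matrices reverses products and fixes each factor. Since the schedule is a palindrome, the diagonal entries of $M$ agree. The stated identity is $\det M=1$.

The drift sizes sum to $(G+F)'(0)$ and the kick sizes to $(G-F)'(0)$, which gives (i).

The squared Frobenius norm of $M$ is $2(A^2+F^2+G^2)=2+4F^2$. Together with $\det M=1$, this determines the singular values. For $z\sim\mathcal N(0,I_2)$, it also gives $\frac12\mathbb E(\|Mz\|^2-\|z\|^2)=2F^2$. This is (ii).

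For (iii), the recurrence (7) implies
$$\operatorname{Re}(u_{k+1}\bar u_k)=\operatorname{Re}(u_k\bar u_{k-1})+g_k|u_k|^2\operatorname{Re}s.$$
If $\operatorname{Im}\omega\le0$, then $\operatorname{Re}s\ge0$, so $\operatorname{Re}(u_{n+1}\bar u_n)\ge1$. Hence $u_n+u_{n+1}\ne0$, and (8) applies. ∎

*Proof of Lemma 2.* On the real line $|P|^2=1+F^2$, so $P$ has no real zeros. The first equality is $\varphi'=\operatorname{Im}(P'/P)$. The numerator in (4) equals
$$\sum_\zeta\log\Big|1-\frac{u^2}{(\zeta-\omega)^2}\Big|^2 .$$
For $\operatorname{Re}a>0$ we have $\int_0^\infty u^{-2}\log(1+a^2u^2)\,du=\pi a$. Take $a=\pm i/(\zeta-\omega)$ and real parts. The right side of (4) is then $\sum_\zeta|\operatorname{Im}\zeta|/|\omega-\zeta|^2$. This gives the inequality, and Lemma 1(iii) gives the equality case. ∎

*Proof of Lemma 3.* The polynomial $1+F^2$ is real, even and positive on $\mathbb R$. Define $P=\prod(1-\omega/\zeta)$ over its $n$ zeros in the upper half-plane. These zeros are invariant under $\zeta\mapsto-\bar\zeta$. Hence $P=A+iG$, with $A$ real and even, $G$ real and odd, and $A^2+G^2=1+F^2$.

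The leading coefficients of $F$ and $G$ agree up to sign. Replace $F$ by $-F$ if necessary to make them opposite, and define $M$ by the formula in Lemma 1. Then
$$\widetilde M=\begin{pmatrix}a&b\\c&a\end{pmatrix}$$
has determinant one. Its entries are real polynomials in $s$, with $a$ even, $b,c$ odd, $\deg c=n$, and $\deg a,\deg b<n$.

Put $p=a+\frac{b+c}2=P$ and $q=\frac{b-c}2=iF$. All zeros of $p$ have $\operatorname{Re}s<0$, and $|q|<|p|$ on the imaginary axis. For $t\in[0,1]$, the polynomial $p-tq$ has degree exactly $n$ and no zero on that axis. By continuity, all zeros of $p-q=a+c$ have negative real part.

Routh's criterion (see Wall, 1945) states that if a real polynomial of odd degree $n$ has this property, then the ratio of its odd and even parts is
$$\frac ca=g_ns+\cfrac1{g_{n-1}s+\cfrac1{\ddots+\cfrac1{g_1s}}},\qquad g_1,\dots,g_n>0 .$$
The first column of $E_n\cdots E_1$ has the same ratio, with coprime entries of degrees $n-1$ and $n$. Since $a(0)=1$, this column is $(a,c)^\top$.

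Both $\widetilde M$ and $E_n\cdots E_1$ have determinant one, so their second columns differ by a polynomial multiple of $(a,c)^\top$. Their lower right entries have degree below $n$, so the multiple is zero.

Finally, reversing the factors only swaps the two equal diagonal entries. Uniqueness of the quotients in Euclid's algorithm gives $g_k=g_{n+1-k}$. ∎

## C Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Define a linear map on $\mathbb C^n$ by
$$(\mathcal Du)_k=\frac{u_{k+1}-u_{k-1}}{\sin\alpha_k},\qquad u_0:=u_1,\quad u_{n+1}:=u_n .$$
Every vector has the form $u_k=p(\cos\alpha_k)$ with $\deg p<n$, and this formula respects both boundary conventions. For $p=\Phi_j$,
$$(\mathcal Du)_k=-2\sin\frac{j\pi}n\cdot\frac{\sin j\alpha_k}{\sin\alpha_k}.$$
This vanishes for $j=0$ and is otherwise a polynomial of degree $j-1$ in $\cos\alpha_k$. Thus $\mathcal D$ is nilpotent.

Now let $u_k(s)$ solve (7). At any root $s$ of $u_{n+1}-u_n$, the nonzero vector $(u_1,\dots,u_n)$ is an eigenvector of $\mathcal D$ with eigenvalue $\eta s$. So $s=0$ is the only root, and $u_{n+1}-u_n=s^n\prod_kg_k$.

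Evaluating $\prod_k(z-e^{2i\alpha_k})=z^n+1$ at $z=1$ and taking moduli gives $\prod_k\sin\alpha_k=2^{1-n}$. By (8), $-2iF=2(i\eta\omega/2)^n$, as claimed. ∎

*Proof of Lemma 5.* The variable $w=\eta\omega/2$ is uniform on $[0,\bar w]$, where $\bar w=4\omega/(n\sqrt m)\in[4/n,1/2]$. By Lemma 4, $|P|^2=1+w^{2n}$. By Lemma 1(iii), the zeros of $P$ in the variable $w$ are $e^{i\alpha_1},\dots,e^{i\alpha_n}$.

Write $\chi(w)$ for the phase. Pairing $k$ with $n+1-k$ in Lemma 2 gives
$$\chi'(w)=\sum_k\frac{(1+w^2)\sin\alpha_k}{(1+w^2)^2-4w^2\cos^2\alpha_k}\in\Big[\frac45S,\ \frac{20}9S\Big],$$
where $S=\sum_k\sin\alpha_k=1/\sin\frac\pi{2n}\ge2n/\pi$. In particular, $\chi(\bar w)\ge\frac45S\bar w\ge2$.

For $X\ge2$ we have $\int_0^X\sin^2t\,dt\ge X/2-1/4\ge3X/8$. A change of variables yields
$$\mathbb E\sin^2\chi(w)\ge\frac9{20S\bar w}\cdot\frac38\,\chi(\bar w)\ge\frac{27}{200}.$$
Since $A=|P|\cos\chi$ and $n\ge9$, we obtain $\mathbb EA^2\le(1+2^{-18})\frac{173}{200}<\frac78$. ∎

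## D Proofs of Lemmas 6 and 7

### D.1 The lower bound

*Proof of Lemma 6.* Lemma 2 at $\omega=0$ gives
$$\pi T\le\int_0^\infty\frac{\log(1+F(t)^2)}{t^2}\,dt .$$
The case $q=0$ is immediate, so write $q=e^{-\beta}$ with $\beta\ge0$.

Bernstein's inequality for $F(\sin\vartheta)$, with $F(0)=0$, gives $|F(t)|\le q^n\min\{1,\pi nt/2\}$ on $[0,1]$. That interval contributes at most $\pi nq^{2n}$.

For $t=\cosh u$, Chebyshev's inequality gives $|F(t)|\le e^{n(u-\beta)}$. Therefore
$$\log(1+F(t)^2)\le2n(u-\beta)_++e^{-2n|u-\beta|}.$$
Also $dt/t^2=-d(\operatorname{sech}u)\le2e^{-u}du$. After integration by parts, the first term contributes
$$2n\int_\beta^\infty\operatorname{sech}u\,du=4n\arctan q.$$
The second contributes at most $2q(\frac1{2n-1}+\frac1{2n+1})\le\pi q/n$. Summing and dividing by $\pi$ proves the first inequality. The second follows from $\arctan q\le q\le1$. ∎

### D.2 The upper bound

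Lemma 3 can realize a small multiple of $\Phi_n$ as an error polynomial. This is not enough for (2). By (1), repeating the integrator is unstable wherever $G=0$ and $F\ne0$. We must make $F$ vanish at the zeros of $G$, although $G$ itself depends on $F$. We do so with a correction of lower degree, which moves those zeros by only an exponentially small amount.

*Proof of Lemma 7.* Write $\tau=\tau(\beta)\in(0,1)$, $\gamma=(1-\tau)/4$ and $\delta=e^{-\beta n}$. Constants depend only on $\mathcal B$, and $n$ is sufficiently large.

Call $W(\vartheta)=\sin2N\vartheta+R(\vartheta)$ *admissible* if $R$ is a real, odd, $\pi$-periodic trigonometric polynomial with
$$\deg R\le(1-\gamma)n,\qquad \|R\|_\infty\le D.$$
The constant $D$ will be fixed in Step 2. Define
$$F_W(\sin\vartheta)=\delta\cos\vartheta\;W(\vartheta).\tag{9}$$
Since $2\cos\vartheta\sin2k\vartheta=\sin(2k+1)\vartheta+\sin(2k-1)\vartheta$, this is a real odd polynomial of degree exactly $n$. For $R=0$, it is $F_0=\pm\frac\delta2(\Phi_n-\Phi_{n-2})$. Let $\varphi_W$ be the phase of the positive schedule supplied by Lemma 3.

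**Step 1: the phase is almost independent of $R$.** Put $t_0=\cosh(\beta/2)$. Substituting $\vartheta=\pi/2+iu$ with $u\ge0$ gives
$$|F_0(\cosh u)|=\delta\sinh u\,\sinh2Nu,\qquad |(F_W-F_0)(\cosh u)|\le D\delta\,e^{(1-\gamma)nu}\sinh u.$$
Consequently, $|F_W|\le Ce^{-cn}$ on $[-t_0,t_0]$, and $|F_W/F_0-1|\le Ce^{-cn}$ outside that interval. Set
$$Y_W=\log(1+F_W^2),\qquad Y_0(t)=\mathbf 1_{\{|t|>t_0\}}\log(1+F_0(t)^2).$$
Then $|Y_W-Y_0|\le Ce^{-cn}$ on $\mathbb R$. Two applications of Markov's inequality also give $|Y_W''|\le Ce^{-cn}$ on $[-t_0,t_0]$.

Split the integral in (4) at $u=t_0-1$. Use the second derivative bound below this point and the uniform bound above it. For $\omega\in[0,1]$, this gives
$$|\varphi_W'(\omega)-\psi'(\omega)|\le Ce^{-cn},\tag{10}$$
where the reference phase $\psi$ is defined by $\psi(0)=0$ and
$$\psi'(\omega)=\frac1\pi\int_{t_0}^\infty Y_0(t)\,\frac{t^2+\omega^2}{(t^2-\omega^2)^2}\,dt .$$
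This function depends on neither $R$ nor $D$.

For $u>\beta/2$, we have $Y_0(\cosh u)=2n(u-\beta)_++O(1)$ uniformly. The kernel in the last integral is $-\frac d{dt}\frac t{t^2-\omega^2}$. Integrating by parts and writing $\omega=\sin\vartheta$, we obtain
$$\psi'(\omega)=\frac{2n}\pi\int_\beta^\infty\frac{\cosh u\,du}{\cosh^2u-\omega^2}+O(1)=\frac{2n}{\pi\cos\vartheta}\arctan\frac{\cos\vartheta}{\sinh\beta}+O(1).$$
The integral increases with $\omega$, and $\frac2\pi\arctan(1/\sinh\beta)=\tau$. Hence
$$\psi'(\omega)\ge\tau n-C\quad(0\le\omega\le1),\qquad \frac d{d\vartheta}\psi(\sin\vartheta)\le\tau n+C\quad(0\le\vartheta\le\tfrac\pi2).\tag{11}$$

**Step 2: interpolation with lower degree.** Let $J=\lfloor\psi(1)/\pi\rfloor-1$. Define $\vartheta_j\in[0,\pi/2)$ by $\psi(\sin\vartheta_j)=j\pi$ for $0\le j\le J$, and put
$$\Theta=\{\pm\vartheta_j:0\le j\le J\}+\pi\mathbb Z.$$
By (11), distinct points of $\Theta$ are at least $\pi/((\tau+\gamma)n)$ apart. This includes the gap across $\pi/2$, because $\psi(1)-J\pi\ge\pi$.

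We use the kernel of Ingham (1936),
$$\mathcal K(\vartheta)=\frac{\cos\sigma\vartheta}{1-(2\sigma\vartheta/\pi)^2},\qquad\sigma=(\tau+2\gamma)n .$$
It is entire and even, with $\mathcal K(0)=1$ and $|\mathcal K(\vartheta+iu)|\le Ce^{\sigma|u|}/(1+\sigma^2\vartheta^2)$. Put $a=(\tau+2\gamma)/(\tau+\gamma)>1$. For every $\theta\in\Theta$, the separation gives
$$\sum_{\theta'\in\Theta\setminus\{\theta\}}|\mathcal K(\theta-\theta')|\le2\sum_{j\ge1}\frac1{4a^2j^2-1}\le\frac1{a^2}<1 .$$
Thus the matrix $(\mathcal K(\theta-\theta'))$ has an inverse of norm at most $C$ on $\ell^\infty(\Theta)$.

Every bounded $b:\Theta\to\mathbb R$ therefore has a unique interpolant $\mathcal Ib=\sum_\theta c_\theta\mathcal K(\cdot-\theta)$ with bounded coefficients. It is linear in $b$, is entire, and satisfies
$$|\mathcal Ib(\vartheta+iu)|\le C\|b\|_\infty e^{\sigma|u|}.$$
By uniqueness, it inherits parity and $\pi$-periodicity from $b$. In the periodic case, shifting the contour in its Fourier coefficients shows that it is a trigonometric polynomial of degree at most $\sigma$.

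Let $p=\lfloor\gamma n/2\rfloor$ and $U(\vartheta)=\sin(2p\vartheta)\,(\mathcal I\mathbf 1_{\pi\mathbb Z})(\vartheta)$. This function is odd, $\pi$-periodic and bounded by $C$. It vanishes on $\Theta$, has $U'(0)=2p$, and has degree at most $(\tau+3\gamma)n=(1-\gamma)n$.

Regard $b\in[-2,2]^J$ as data at $\vartheta_1,\dots,\vartheta_J$, extended oddly and $\pi$-periodically to $\Theta$. Define
$$V_b=\sin2N\vartheta+\mathcal Ib,\qquad W_b=V_b-\frac{V_b'(0)}{2p}\,U .$$
Bernstein's inequality gives $|V_b'(0)|\le Cn$. So all $W_b$ are admissible with one constant $D$ depending only on $\mathcal B$, which we now fix. Moreover,
$$W_b'(0)=0,\qquad W_b(\vartheta_j)=\sin2N\vartheta_j+b_j,\qquad\|W_b'\|_\infty\le Cn.\tag{12}$$

**Step 3: a fixed point.** By (10) and (11), for each $1\le j\le J$ there is a unique $\vartheta_j(b)\in(0,\pi/2)$ with $\varphi_{W_b}(\sin\vartheta_j(b))=j\pi$. It is continuous in $b$. Indeed, $1+F_{W_b}^2$ has a fixed leading coefficient and no real zeros, so its zeros in the upper half-plane, which determine the phase, vary continuously.

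The same estimates give $|\sin\vartheta_j(b)-\sin\vartheta_j|\le Ce^{-cn}$. Since $\arcsin$ is $\frac12$-Hölder, $|\vartheta_j(b)-\vartheta_j|\le Ce^{-cn/2}$. Define the continuous map
$$\Gamma(b)_j=b_j-W_b(\vartheta_j(b))=-\sin2N\vartheta_j+W_b(\vartheta_j)-W_b(\vartheta_j(b)).$$
By (12), $|\Gamma(b)_j|\le1+Cne^{-cn/2}\le2$. Brouwer's theorem gives a fixed point $b\in[-2,2]^J$.

Take the positive schedule associated with $W=W_b$, and let $F,G,\varphi$ be its polynomials and phase. Put $\omega_0=0$ and $\omega_j=\sin\vartheta_j(b)$. Then
$$F(\omega_j)=0,\qquad\varphi(\omega_j)=j\pi\qquad(0\le j\le J).\tag{13}$$

**Step 4: the energy error.** Differentiating (9) gives
$$F_W'(\sin\vartheta)=\delta\,\big(W'(\vartheta)-W(\vartheta)\tan\vartheta\big).$$
Thus $F'(0)=0$, and the schedule is consistent. Since $W$ is odd and $\pi$-periodic, $W(\pi/2)=0$. Together with $(\pi/2-\vartheta)\tan\vartheta\le1$, this gives $|F'|\le2\delta\|W'\|_\infty\le Cn\delta$ on $[0,1]$.

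Let $\bar\omega=\omega_J$. For $\omega\in[0,\bar\omega]$, choose $0\le j\le J$ with $|\varphi(\omega)-j\pi|\le\pi/2$. By (10), (11) and (13),
$$|G(\omega)|\ge|\sin\varphi(\omega)|\ge cn|\omega-\omega_j|,\qquad |F(\omega)|\le Cn\delta|\omega-\omega_j|.$$
If $\omega\ne\omega_j$, then $1-A^2=G^2-F^2\ge G^2/2>0$, and (1) gives $\rho(\omega)\le C\delta^2$. If $\omega=\omega_j$, then $F=G=0$ and $M=\pm I$.

Finally, $T=\varphi'(0)\ge\tau n-C$. We also have $\varphi(1)-J\pi\le3\pi$ and $\varphi'\ge cn$ on $[0,1]$, so $\bar\omega\ge1-C/n$. Hence $T\bar\omega\ge\tau n-C$. ∎

## E Proof of Proposition 1

Constants depend only on the parameters listed in the proposition. We have $\eta\le\pi T/n$ and $\eta\sqrt L\le1$. With $g_0=0$, we also have $|g_k-g_{k-1}|\le\pi\eta/n$ and $\sum_k|g_k-g_{k-1}|\le2\eta$. In this proof, $k$ indexes substeps.

**The Gaussian part is nearly orthogonal throughout.** Let $M_k$ be the $2d\times2d$ matrix of the first $k$ substeps when $V=0$, in the coordinates $z=(\Lambda^{1/2}x,v)$. For one mode of this linear evolution, put
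$$Q_k=y_k^2+v_k^2+(-1)^{k+1}g_k\omega\,y_kv_k .$$
Substituting a kick or a drift gives
$$Q_k-Q_{k-1}=(-1)^k(g_k-g_{k-1})\,\omega\,y_{k-1}v_{k-1}.$$
The ratio $Q_k/(y_k^2+v_k^2)$ lies within $\eta\omega/2\le\frac12$ of $1$. Hence $|Q_k-Q_{k-1}|\le\omega|g_k-g_{k-1}|Q_{k-1}$, where each factor $\omega|g_k-g_{k-1}|$ is at most $\frac12$. It follows that $e^{-4\eta\omega}\le Q_k/Q_0\le e^{2\eta\omega}$. Therefore
$$\|M_k^{\pm1}\|\le C,\qquad\|(M_kM_k^\top)^{-1}-I\|\le C/n.\tag{14}$$

**Moments.** At stationarity, $y$ has density proportional to $\exp(-\frac12\|y\|^2-V(\Lambda^{-1/2}y))$. For a unit vector $u$, integration by parts gives
$$\mathbb E\langle u,y\rangle^2\le1+\frac{L_1}{\sqrt m}\big(\mathbb E\langle u,y\rangle^2\big)^{1/2}.$$
Thus $\mathbb E\,z_0z_0^\top\preceq CI$.

Let $z_k$ be the actual trajectory, and set $w_k=M_k^{-1}z_k$. A drift leaves $w_k$ unchanged, while a kick adds $-g_kM_k^{-1}(0,\nabla V(x_k))$. Hence $\|w_k-z_0\|\le C$, and $\mathbb E\,z_kz_k^\top\preceq CI$. In particular, every deterministic matrix $S$ of rank at most $r$ satisfies
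$$\mathbb E\|Sz_k\|^2\le C\|S\|^2.\tag{15}$$

**The energy balance.** The error terms below are bounded in $L^1$. Put $s_k=\langle v_k,\nabla V(x_k)\rangle$. Since $\nabla V$ lies in the range of $\Pi$, (15) gives $\mathbb E|s_k|\le C$. At a kick, (14) and (15) give
$$\begin{aligned}\tfrac12\|w_k\|^2-\tfrac12\|w_{k-1}\|^2&=-g_k\big\langle(M_kM_k^\top)^{-1}z_k,\,(0,\nabla V(x_k))\big\rangle+O(n^{-2})\\&=-g_ks_k+O(n^{-2}).\end{aligned}$$
At the following drift, Taylor's formula and (15) give
$$V(x_{k+1})-V(x_k)=g_{k+1}s_k+O(n^{-2}).$$
Since $|g_{k+1}-g_k|=O(n^{-2})$, each such pair changes $\frac12\|w\|^2+V(x)$ by $O(n^{-2})$. So does the final kick, because $g_n=O(n^{-2})$. Summing,
$$\mathbb E\big|\tfrac12\|w_n\|^2+V(x_n)-H(x_0,v_0)\big|\le C/n.$$
Finally, $z_n=M_nw_n$, so Lemmas 1 and 4 give
$$\big|\|z_n\|^2-\|w_n\|^2\big|\le C\,(\eta\sqrt L/2)^n\,\|w_n\|^2 .$$
Since $\mathbb E\|w_n\|^2\le Cd$ and $\eta\le\pi T/n$, the proposition follows. ∎
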